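# Lower bounds for the proximal point algorithm with SP-iteration in CAT(0) spaces of dimension two and three

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the worst-case residual after $N$ steps of the proximal point algorithm of Pakkaranang, Kumam and Cho. The worst case is taken over convex functions and nonexpansive mappings with a common solution, and over relaxation parameters in an interval $[a,c]\subset(0,1)$. Relative to the initial distance from the solution set, the residual is $O(1/N)$ in every complete $\mathbb R$-tree, and this order is optimal. If $c>3a$, it can be at least a constant times $1/\log N$ in a two-dimensional CAT(0) space. If $a<c$, it can be at least a positive constant independent of $N$ in a three-dimensional CAT(0) space. Both lower bounds also hold on smooth Hadamard manifolds of the same dimensions, with metrics depending on $N$.

**Keywords** Proximal point algorithm · SP-iteration · Asymptotic regularity · Lower bound · CAT(0) spaces · Hadamard manifolds

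**Mathematics Subject Classification (2020)** 47H09 · 47J26 · 53C23 · 65K10

## 1 Introduction

Bačák [1] carried the proximal point algorithm from Hilbert spaces to complete CAT(0) spaces. For a proper convex lower semi-continuous function $f$ on such a space $X$, it iterates the resolvents

$$J_\mu x=\arg\min_{y\in X}\Big[f(y)+\frac1{2\mu}d^2(y,x)\Big].$$

Cholamjiak, Abdou and Cho [2] combined it with fixed point steps for two nonexpansive mappings. Pakkaranang, Kumam and Cho [3] combined it with the *SP-iteration* of Phuengrattana and Suantai [4] for three mappings $R,S,T$:

$$\begin{cases}z_n=J_{\lambda_n}x_n,\\ w_n=(1-\alpha_n)z_n\oplus\alpha_nR^{k_n}z_n,\\ y_n=(1-\beta_n)w_n\oplus\beta_nS^{k_n}w_n,\\ x_{n+1}=(1-\gamma_n)y_n\oplus\gamma_nT^{k_n}y_n.\end{cases}\tag{1.1}$$

The exponents are $k_n=n$ in [3] and $k_n=1$ in [4]. Unless stated otherwise, our results hold for both choices.

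Fix $0<a\le c<1$ and $\lambda>0$. We call the data in (1.1) *admissible* if:

(1) $f$ is proper, convex and lower semi-continuous, and $R,S,T:X\to X$ are nonexpansive;

(2) $\omega:=F(R)\cap F(S)\cap F(T)\cap\arg\min f\ne\emptyset$, where $F(\cdot)$ is the fixed point set;

(3) $\alpha_n,\beta_n,\gamma_n\in[a,c]$ and $\lambda_n\ge\lambda$ for all $n$.

Such data satisfy the hypotheses of [3, Theorem 3.1], which gives $r(x_n)\to0$ for the *residual*

$$r(x)=\max\{d(x,J_\lambda x),\,d(x,Rx),\,d(x,Sx),\,d(x,Tx)\}.$$

For related algorithms this conclusion comes with a rate. Leuştean [5] obtained one for the Mann iteration with variable parameters, and Nicolae [6] for alternating projections. The closest result is due to Ariza-Ruiz, López-Acedo and Nicolae [7], who bound each individual residual in a cyclic composition of firmly nonexpansive mappings with a common fixed point. These rates depend on neither the dimension nor a lower curvature bound.

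In the negative direction, Lytchak and Petrunin [8] showed that cyclic projections in a CAT(0) space need not be asymptotically regular when the sets have no common point. Criscitiello and Boumal [9] proved curvature-dependent oracle lower bounds for geodesically convex minimization.

We ask whether the limit $r(x_n)\to0$ admits a rate that is uniform over admissible data, even if the rate may depend on the dimension. Let $D=d(x_1,\omega)$. We prove the following, where the positive constants $C,\kappa$ depend only on $a$ and $c$.

| Dimension | Space | Restriction | Result |
|---|---|---|---|
| 1 | any complete $\mathbb R$-tree | none | always $r(x_N)\le CD/N$ |
| 2 | hyperbolic cone over $\mathbb R$ | $c>3a$ | $r(x_N)\ge\kappa D/\log N$ occurs for each $N\ge2$ |
| 3 | Euclidean cone over $\mathbb R^2$ | $a<c$ | $r(x_N)\ge\kappa D$ occurs for each $N\ge2$ |

In the lower bounds the data, including the relaxation parameters, may depend on $N$. Since $r(x_N)\le2D$ always holds, the last bound is optimal up to a constant. By contrast, a uniform rate exists in each Euclidean space when $\lambda_n$ has a fixed upper bound (Proposition 3.2).

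The examples rest on one observation. A flow on $\mathbb R^m$ lifts to a nonexpansive flow on a cone over $\mathbb R^m$ once a radial contraction is added, and the contraction needed at a point depends essentially only on the stretching nearby. The base flow may therefore stretch freely far from the orbit.

## 2 Preliminaries

We refer to [10] for CAT(0) geometry. The point $(1-t)x\oplus ty$ lies on the geodesic $[x,y]$ at distance $t\,d(x,y)$ from $x$, and

$$d^2((1-t)x\oplus ty,p)\le(1-t)d^2(x,p)+td^2(y,p)-t(1-t)d^2(x,y).\tag{2.1}$$

We use the following standard facts, collected in [3, Section 2]. Resolvents are nonexpansive and fix the minimizers of $f$. For a minimizer $p$,

$$d^2(J_\mu x,p)\le d^2(x,p)-d^2(x,J_\mu x).\tag{2.2}$$

For $\mu\ge\lambda$ one has $J_\mu x=J_\lambda\big((1-\frac\lambda\mu)J_\mu x\oplus\frac\lambda\mu x\big)$. Hence $d(J_\lambda x,J_\mu x)\le(1-\frac\lambda\mu)d(x,J_\mu x)$, and so

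$$\tfrac\lambda\mu\,d(x,J_\mu x)\le d(x,J_\lambda x)\le2d(x,J_\mu x).\tag{2.3}$$

The first lemma is a quantitative form of the computation in [3, Theorem 3.1].

**Lemma 2.1** *For admissible data put*

$$e_n=d(x_n,z_n)+d(z_n,R^{k_n}z_n)+d(w_n,S^{k_n}w_n)+d(y_n,T^{k_n}y_n).$$

*Then, for $p\in\omega$ and $U\in\{R,S,T\}$:*

(1) $d^2(x_{n+1},p)\le d^2(x_n,p)-\frac14a(1-c)e_n^2$;

(2) $d(x_n,U^{k_n}x_n)\le2e_n$;

(3) $r(x_n)\le4(e_n+e_{n+1})$.

*Proof* Statement (1) follows from (2.1), (2.2) and the Cauchy–Schwarz inequality. Statement (2) holds because $x\mapsto d(x,U^kx)$ is 2-Lipschitz. If $k_n=n$, then $d(x_n,x_{n+1})\le e_n$ gives

$$d(x_n,Ux_n)\le d(x_n,U^{n+1}x_n)+d(U^nx_n,x_n)\le(2e_{n+1}+2e_n)+2e_n.$$

Together with (2) and (2.3), this proves (3) for both choices of $k_n$. □

Let $\phi(\rho)=\rho$ or $\phi(\rho)=\sinh\rho$. The completion of $(0,\infty)\times\mathbb R^m$ with the Riemannian metric

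$$d\rho^2+\phi(\rho)^2|d\zeta|^2$$

is the *Euclidean cone*, respectively the *hyperbolic cone*, over $\mathbb R^m$. The completion adds a single point $o$, so the cone has dimension $m+1$. It is CAT(0) by Berestovskii's theorem [10, II.3.14].

If $|\zeta-\zeta'|\ge\pi$, the geodesic from $(\rho,\zeta)$ to $(\rho',\zeta')$ passes through $o$. Otherwise it lies in the cone over $[\zeta,\zeta']$, which is a sector of the Euclidean or hyperbolic plane [10, I.5.10]. In particular, the cone over a closed half-space is closed and convex.

We write $\sigma=\log\phi(\rho)$ and $g=\phi/\phi'$. In both cases $d\rho=g\,d\sigma$ and $g'=1/\phi'^2\le1$.

**Lemma 2.2** *Let $W:\mathbb R^m\to\mathbb R^m$ and $\eta:\mathbb R^m\to(0,\infty)$ be smooth and bounded, with bounded first derivatives. Suppose that*

$$\langle DW\,v,v\rangle+\frac{|\nabla\eta|^2}{4\eta}\le\eta\quad\text{for all unit vectors }v.\tag{2.4}$$

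*Then the flow $\dot\zeta=W(\zeta)$, $\dot\sigma=-\eta(\zeta)$, extended by fixing $o$, is nonexpansive on the cone at all times $t\ge0$.*

*Proof* The generator is $Z=W-\eta g\,\partial_\rho$. For a tangent vector $(d\rho,d\zeta)$ put $u=d\rho/\phi'$ and $v=\phi\,d\zeta$. Half the Lie derivative of the metric along $Z$ equals

$$-\eta u^2-u\langle\nabla\eta,v\rangle-\eta|v|^2+\langle DW\,v,v\rangle.$$

The first two terms add up to at most $|\nabla\eta|^2|v|^2/(4\eta)$, so the expression is nonpositive. Thus the flow does not increase the length of a curve avoiding $o$. It also does not increase the distance from $o$, which handles geodesics through $o$. □

**Lemma 2.3** *Let $x=(\rho,\zeta)$ and $x^*=(\rho^*,\zeta^*)$ with $0<\rho^*\le\rho$. Suppose that*

$$\delta:=\sigma-\sigma^*+\phi'(\rho)|\zeta^*-\zeta|$$

*is smaller than a suitable absolute constant. Then the coordinates of $(1-s)x\oplus sx^*$ satisfy*

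$$\zeta_s=\zeta+s(\zeta^*-\zeta)+O(\delta^2),\qquad\sigma_s=\sigma+s(\sigma^*-\sigma)+O(\delta^2),$$

*with absolute implied constants. If $\zeta^*\ne\zeta$, then $\zeta_s$ moves strictly monotonically along $[\zeta,\zeta^*]$.*

*Proof* The geodesic has length at most $\rho-\rho^*+\phi(\rho)|\zeta^*-\zeta|\le g(\rho)\delta$. Since balls are convex, $\rho-g(\rho)\delta\le\rho_s\le\rho$. On this interval $g=g(\rho)(1+O(\delta))$, and hence

$$\sigma-\sigma_s=\frac{\rho-\rho_s}{g(\rho)}+O(\delta^2)=O(\delta).\tag{2.5}$$

With $\vartheta_s=|\zeta_s-\zeta|$, the geodesic equations say that $\phi^2\dot\vartheta$ is constant and $\ddot\rho=\phi\phi'\dot\vartheta^2$. The first gives $\dot\vartheta=|\zeta^*-\zeta|(1+O(\delta))$, which proves the claims about $\zeta_s$. The second then gives $\ddot\rho=O(g(\rho)\delta^2)$, so that $\rho-\rho_s=s(\rho-\rho^*)+O(g(\rho)\delta^2)$. Now apply (2.5) at $s$ and at $1$. □

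The next lemma turns a fast last step into a large residual for (1.1).

**Lemma 2.4** *Let $\{\Phi_t\}$ and $\{\Psi_t\}$ be semigroups of nonexpansive mappings on a complete CAT(0) space, with a common fixed point $p$. Let $N\ge2$ and $t_n=k_n/k_N$. Suppose that*

$$y_n=(1-\beta_n)x_n\oplus\beta_n\Phi_{t_n}x_n,\qquad x_{n+1}=(1-\gamma_n)y_n\oplus\gamma_n\Psi_{t_n}y_n\tag{2.6}$$

*for $n<N$, with $\beta_n,\gamma_n\in[a,c]$. Let $K$ be a closed convex set containing $p,x_1,\dots,x_{N-1}$. Then $x_1,\dots,x_N$ are generated by (1.1) from admissible data with $p\in\omega$, and*

$$d(x_N,Rx_N)=d(x_N,K),\qquad d(x_N,z_N)\ge\min\{1,d(x_N,K)\}.$$

*The parameters $\alpha_n\in[a,c]$ and $\lambda_n\ge\lambda$ may be prescribed arbitrarily.*

*Proof* Take $S=\Phi_{1/k_N}$, $T=\Psi_{1/k_N}$ and $f=\lambda^{-1}d(\cdot,K)$, and let $R$ be the metric projection onto $K$. Then $w_n=z_n=x_n$ for $n<N$. The resolvent $J_\mu$ moves $x$ towards $Rx$ by the distance $\min\{\mu/\lambda,d(x,K)\}$. □

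For both choices of $k_n$ we have $0<t_n\le1$ and $t_{N-1}\ge\frac12$.

## 3 Rates of asymptotic regularity

### 3.1 Some upper bounds

**Theorem 3.1** *Let $X$ be a complete $\mathbb R$-tree. For all admissible data and all $N\ge1$,*

$$r(x_N)\le\frac{8(1+c)}{(1-c)\min\{a,1-c\}}\cdot\frac{d(x_1,\omega)}N.$$

*Proof* Fix $p\in\omega$ and write $|x|=d(x,p)$.

(1) We first show that the residuals are summable. The point $J_\mu x$ lies on $[x,p]$. Otherwise the median of $x,p,J_\mu x$ would be closer to $x$ and have no larger value of $f$.

Each other substep has the form $x'=(1-\gamma)x\oplus\gamma u$ with $|u|\le|x|$. In a tree,

$$|x'|=\max\{|x|-\gamma d(x,u),\ |u|-(1-\gamma)d(x,u)\}\le|x|-\min\{a,1-c\}\,d(x,u).$$

Summing and using Lemma 2.1 (3), we get

$$\sum_nr(x_n)\le\frac{8|x_1|}{\min\{a,1-c\}}.\tag{3.1}$$

(2) Fix $m\le N$, and put $\varepsilon=r(x_m)$, $I=[p,x_m]$ and $h=d(\cdot,I)$. Let $q\in I$ and $U\in\{J_\lambda,R,S,T\}$. Since $|Uq|\le|q|$, the segment $[x_m,Uq]$ contains $q$. Therefore

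$$d(x_m,q)+d(q,Uq)=d(x_m,Uq)\le\varepsilon+d(x_m,q).$$

Thus $r\le\varepsilon$ on $I$, and $r\le\varepsilon+2h$ on $X$.

The broken geodesic through $q,Uq,\dots,U^kq$ has pieces of length at most $\varepsilon$, so it stays in $\{|\cdot|\ge|U^kq|-\varepsilon\}$. It contains the median of $p,q,U^kq$, which belongs to $I$. Hence $h(U^kq)\le\varepsilon$. By nonexpansiveness,

$$h(U^kx)\le h(x)+\varepsilon\qquad(x\in X,\ k\ge1).$$

(3) Consider a substep $x'=(1-\gamma)x\oplus\gamma u$ with $u=U^kx$. If $[x,u]$ misses $I$, then $h-|\cdot|$ is constant on $[x,u]$, so $h(x')\le h(x)$. Otherwise take $q\in[x,u]\cap I$. Convexity of $h$ gives $h(x')\le h(x)$ if $x'\in[x,q]$, and $h(x')\le\gamma h(u)$ if $x'\in[q,u]$. In all cases

$$h(x')\le\max\{h(x),\,c(h(x)+\varepsilon)\}.$$

Proximal steps do not increase $h$. By induction, $h(x_n)\le c\varepsilon/(1-c)$ for $n\ge m$. Hence $r(x_N)\le\frac{1+c}{1-c}r(x_m)$. Summing over $m\le N$ and using (3.1) completes the proof. □

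**Proposition 3.2** *Suppose that the closed ball $B$ of radius $D$ about $p$ is compact, and fix $\lambda'\ge\lambda$. Then $r(x_N)\to0$ uniformly over all admissible data with $p\in\omega$, $x_1\in B$ and $\lambda_n\le\lambda'$.*

*Proof* Otherwise, by Lemma 2.1 (3), there is a sequence of such data and of indices $N\to\infty$ along which $e_N$ is bounded away from zero. All the mappings involved are nonexpansive self-mappings of $B$.

By the Arzelà–Ascoli theorem we may pass to a subsequence along which the following hold for every $i\le0$ and $U\in\{R,S,T\}$. The relaxation parameters with index $N+i$ converge, and

$$x_{N+i}\to\xi_i,\quad e_{N+i}\to\bar e_i,\quad J_{\lambda_{N+i}}\to J^{(i)},\quad U\to\bar U,\quad U^{k_{N+i}}\to U^{(i)}.$$

Then $\bar e_0>0$, and $\sum\bar e_i^2<\infty$ by Lemma 2.1 (1).

Let $y$ be a cluster point of $\xi_i$ as $i\to-\infty$. Lemma 2.1 (3) gives $\bar Uy=y$, and (2.3) gives $J^{(i)}y=y$ for all $i$. Since $U^{(i+1)}$ equals $U^{(i)}\bar U$ or $U^{(i)}$, the point $U^{(i)}y$ does not depend on $i$. It equals $y$ by Lemma 2.1 (2).

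Thus all the limiting steps fix $y$, and $d(\xi_i,y)$ is nonincreasing in $i$. This forces $\xi_0=y$ and $\bar e_0=0$, a contradiction. □

### 3.2 Some lower bounds

**Theorem 3.3** *Let $X$ be the Euclidean cone over $\mathbb R^2$, and let $0<a<c<1$.*

(1) *There is $\kappa=\kappa(a,c)>0$ such that, for every $N\ge2$, there are admissible data with*

$$d(x_1,\omega)\le1,\qquad d(x_N,z_N)\ge\kappa,\qquad d(x_N,Rx_N)\ge\kappa.$$

(2) *Let $k_n=1$. For every positive sequence $\Delta_n\to0$ there are admissible data such that $d(x_1,\omega)\le1$ and $d(x_n,Tx_n)\ge\Delta_n$ for infinitely many $n$.*

*Proof* The orbit will follow a staircase in the base. On each leg the transverse velocities of two flows cancel. Changing $\gamma_n$ at a corner releases them and sets the speed on the next leg.

Constants in this proof depend only on $a,c$, and $\varepsilon>0$ is sufficiently small in terms of $a,c$. Let $\{\varepsilon_j\}_{j\in\mathbb Z}$ be any positive sequence with

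$$\tfrac12\le\varepsilon_{j+1}/\varepsilon_j\le2,\qquad\sum_j\sqrt{\varepsilon_j}\le14\sqrt\varepsilon.\tag{3.2}$$

*Step 1: two planar vector fields.* Put $L_j=\varepsilon_j^{-1/2}$. Let $u_j=(1,0)$ for even $j$ and $u_j=(0,1)$ for odd $j$. Define $P_0=0$ and $P_{j+1}=P_j+L_ju_j$, and let $\Gamma_j=[P_j,P_{j+1}]$. Attach to $\Gamma_j$ the coordinates $\zeta=P_j+su_j+wu_{j+1}$. The strips $\Pi_j=\{0\le s\le L_j\}$ with $j$ even tile the plane, and so do those with $j$ odd.

Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,\frac13]$ and to $1$ on $[\frac23,\infty)$. Put

$$B_j(s)=\varepsilon_{j-1}+(\varepsilon_{j+1}-\varepsilon_{j-1})\chi(s/L_j).$$

Define two fields $V_0,V_1$, with indices read modulo 2, by

$$V_{j+1}=B_j(s)\,u_{j+1}-B_j'(s)L_j\sin(w/L_j)\,u_j\quad\text{on }\Pi_j.\tag{3.3}$$

To first order in $w$, this is the classical Euler–Bernoulli field, which bends a thin beam without stretching its axis.

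The formulas on adjacent strips give the same constant vector near their common boundary. So $V_0,V_1$ are smooth, and they are bounded with bounded derivatives.

Within distance $L_j/6$ of $\Gamma_j$, formula (3.3) remains valid and $V_j=\varepsilon_ju_j$. In this region the symmetric part of $DV_{j+1}$ has diagonal entries $-B_j''L_j\sin(w/L_j)$ and $0$, and off-diagonal entry $\frac12B_j'(1-\cos(w/L_j))$. Consequently, in this region and for $i=0,1$,

$$|V_i|+\|DV_i\|\le C\varepsilon_j,\qquad\|\operatorname{sym}DV_i\|\le C\varepsilon_jL_j^{-2}|w|=C\varepsilon_j^2|w|.\tag{3.4}$$

Fix $\beta\in(a,c)$ and distinct $\gamma^{(0)},\gamma^{(1)}\in(a,c)$, again indexed modulo 2. Define $W_S,W_T$ by

$$\beta W_S+\gamma^{(i)}W_T=V_i\qquad(i=0,1).$$

They also satisfy (3.4). In the same region,

$$|\langle W_T,u_{j+1}\rangle|=\frac{B_j(s)}{|\gamma^{(1)}-\gamma^{(0)}|}\ge\frac{\varepsilon_j}2.\tag{3.5}$$

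*Step 2: lifting to the cone.* Let $E(\zeta)$ be the maximum of $\|\operatorname{sym}DW_S\|$ and $\|\operatorname{sym}DW_T\|$ over the closed unit disc about $\zeta$. It is continuous and bounded. It is not identically zero, because $\{\varepsilon_j\}$ is not 2-periodic. Put

$$\eta(\zeta)=2\int_{\mathbb R^2}E(\zeta')\,e^{-\sqrt{1+|\zeta-\zeta'|^2}}\,d\zeta'.$$

Then $\eta$ is smooth, positive and bounded, and $|\nabla\eta|\le\eta$. Since $2\pi e^{-\sqrt2}>\frac43$, we have $\|\operatorname{sym}DW\|\le\frac34\eta$ for $W=W_S,W_T$. Thus (2.4) holds. Let $\Phi,\Psi$ be the flows given by Lemma 2.2 for $(W_S,\eta)$ and $(W_T,\eta)$.

Let $\zeta$ be within distance 3 of $\Gamma_j$. By (3.4), $E(\zeta')\le C\varepsilon_j^2(1+|\zeta'-\zeta|)$ whenever $|\zeta'-\zeta|\le L_j/7$. Hence

$$\eta(\zeta)\le C\varepsilon_j^2+CL_je^{-L_j/7}\le C'\varepsilon_j^2.\tag{3.6}$$

*Step 3: one iteration.* Let $\zeta$ be within distance 2 of $\Gamma_j$. Apply (2.6) to $(\rho,\zeta)$ with time $t\in(0,1]$ and parameters $\beta,\gamma$, and call the result $(\rho',\zeta')$. By homogeneity, $\zeta'$ and $\rho'/\rho$ do not depend on $\rho$. Lemma 2.3 applies to both substeps with $\delta=O(t\varepsilon_j)$. With (3.4) and (3.6), it gives

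$$\zeta'-\zeta=t\varepsilon_ju_j+t(\gamma-\gamma^{(j)})W_T(\zeta)+O(t^2\varepsilon_j^2),\qquad0\le\log\frac\rho{\rho'}\le Ct\varepsilon_j^2.\tag{3.7}$$

By (3.5) and Lemma 2.3, $\langle\zeta'-\zeta,u_{j+1}\rangle$ is strictly monotone in $\gamma$. By (3.7), it vanishes at some $\gamma=\gamma^{(j)}+O(\varepsilon_j)\in[a,c]$. This value is unique and so depends continuously on $\zeta$. Call the iteration with this value a *step of type $j$*. It satisfies

$$\zeta'=\zeta+t\varepsilon_j(1+O(\varepsilon_j))\,u_j.\tag{3.8}$$

Apply the intermediate value theorem on lines parallel to $u_j$. It shows that, for every $t\in(0,1]$, each $\zeta'$ within distance 1 of $\Gamma_j$ is the result of a step of type $j$.

*Step 4: following the staircase.* To build an orbit forwards, use steps of type $j$ until $s\ge L_j$, and then pass to type $j+1$. To build one backwards, take preimages under steps of type $j$ until $s\le0$, and then pass to type $j-1$.

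In either case the offset $w$ is constant along a leg. It equals the overshoot at the corner just passed, which is $O(\varepsilon_j)$. So errors do not accumulate, and the base orbit stays within distance 1 of the current leg.

By (3.8), the times of the steps of type $j$ add up to at most $3L_j/\varepsilon_j$. By (3.7), these steps decrease $\log\rho$ by at most $CL_j\varepsilon_j=C\sqrt{\varepsilon_j}$ in total. Taking $\rho_1=1$, we conclude from (3.2) that $\rho_n\ge\frac12$ along the whole orbit.

*Step 5: proof of (1).* Take $\varepsilon_j=2^{-|j|}\varepsilon$ and $t_n=k_n/k_N$. Let $\zeta_N$ be the midpoint of $\Gamma_0$, construct $\zeta_{N-1},\dots,\zeta_1$ backwards, and put $x_1=(1,\zeta_1)$.

The first coordinate $\zeta_n^1$ is nondecreasing in $n$, and $\zeta_N^1-\zeta_{N-1}^1\ge\varepsilon/4$ by (3.8). Let $K$ be the cone over $\{\zeta^1\le\zeta_{N-1}^1\}$. It contains $o,x_1,\dots,x_{N-1}$, and

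$$d(x_N,K)\ge\tfrac12\sin(\varepsilon/4)=:\kappa.$$

Lemma 2.4 gives (1).

*Step 6: proof of (2).* Take $f=0$, $R=\mathrm{id}$, $S=\Phi_1$ and $T=\Psi_1$. Build the orbit forwards from $(1,P_0)$. It makes finitely many steps of each type $j\ge0$, and at least $1/\varepsilon_j$ of them. During these steps $d(x_n,Tx_n)\ge\varepsilon_j/10$, by (3.5) and $\rho_n\ge\frac12$.

Put $\varepsilon_j=2^j\varepsilon$ for $j\le0$. For $j>0$, let $\varepsilon_j$ alternately descend by halving and ascend by doubling, with successive peaks $4^{-i}\varepsilon$, $i\ge1$. Then (3.2) holds however deep the valleys are. Choose the value $v_i$ at the valley before the $i$th peak so small that $\Delta_n\le4^{-i}\varepsilon/10$ for all $n\ge1/v_i$. Then $d(x_n,Tx_n)\ge\Delta_n$ on every peak leg. This completes the proof. □

A one-dimensional base has no transverse direction. There we let the two velocities grow in turn, and give the smaller weight to the flow that is currently stretching.

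**Theorem 3.4** *Let $X$ be the hyperbolic cone over $\mathbb R$, and let $0<3a<c<1$. There are $C,\kappa>0$, depending only on $a,c$, such that for every $N\ge2$ there are admissible data with*

$$d(x_1,\omega)\le C\log N,\qquad d(x_N,z_N)\ge\kappa,\qquad d(x_N,Rx_N)\ge\kappa.$$

*Proof* *Step 1: the flows.* Since $c>3a$, we can fix $\nu>0$ such that

$$q:=\nu+\frac{2ae^\nu}{ae^\nu+c}<\frac12.$$

Let $B\ge0$ be smooth and 1-periodic, with $\int_0^1B=1$ and with support contained in $(0,\frac12)+\mathbb Z$. For a large number $L$ put $\mu=\nu/L$. For $i=0,1$ define

$$b_i(\zeta)=\mu B(\zeta/L-i/2)\quad(\zeta\le L),\qquad b_i(\zeta)=0\quad(\zeta>L).$$

For $\varepsilon>0$ put

$$W_i(\zeta)=\varepsilon\exp\int_0^\zeta b_i,\qquad\eta_i=(b_i+\nu\mu)W_i.$$

These functions are smooth and bounded, with bounded derivatives. Condition (2.4) reads

$$(\eta_i'/\eta_i)^2(b_i+\nu\mu)\le4\nu\mu.$$

It holds for large $L$, because $\eta_i'/\eta_i=O(1/L)$ and $b_i\le\mu\max B$. Fix such an $L$, and let $\Phi,\Psi$ be the flows of $(W_0,\eta_0)$ and $(W_1,\eta_1)$. From now on, constants depend only on $a,c$ and the choices just made, and $\varepsilon$ is sufficiently small.

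Choose smooth $L$-periodic functions $\beta,\gamma:\mathbb R\to[a,c]$ with $(\beta,\gamma)=(a,c)$ on the support of $b_0$ and $(\beta,\gamma)=(c,a)$ on the support of $b_1$. Since $e^{-\nu}\le W_0/W_1\le e^\nu$,

$$Q:=\frac{\beta\eta_0+\gamma\eta_1}{\beta W_0+\gamma W_1}\le\nu\mu+\frac{ae^\nu}{ae^\nu+c}(b_0+b_1).$$

On $(-\infty,L]$ the function $Q$ is smooth, positive and $L$-periodic, with mean at most $q\mu$. Put $\Sigma(\zeta)=\int_\zeta^0Q$. For $\zeta\le0$,

$$W_i(\zeta)\asymp\varepsilon e^{\mu\zeta},\qquad1\le e^{\Sigma(\zeta)}\le Ce^{-q\mu\zeta}.\tag{3.9}$$

*Step 2: the orbit follows the curve $\sigma=\Sigma(\zeta)$.* Start at $\zeta_1=-s\le0$ and $\sigma_1=\Sigma(-s)$. Run (2.6) with $t_n=k_n/k_N$, $\beta_n=\beta(\zeta_n)$ and $\gamma_n=\gamma(\zeta_n)$.

Suppose that $\zeta_n\le0$ and $|\sigma_n-\Sigma(\zeta_n)|\le1$. Put

$$v_n=t_n\varepsilon e^{\mu\zeta_n},\qquad\delta_n=v_ne^{-q\mu\zeta_n}.$$

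Then $v_n\le\delta_n\le\varepsilon$ and

$$\delta_n^2\le\varepsilon e^{(1-2q)\mu\zeta_n}v_n.\tag{3.10}$$

By (3.9), $\cosh\rho_n\le Ce^{-q\mu\zeta_n}$. So Lemma 2.3 applies to both substeps with $\delta=O(\delta_n)$. Since $\eta_i+|\eta_i'|+|W_i'|\le CW_i$, it gives

$$\begin{aligned}\zeta_{n+1}-\zeta_n&=t_n(\beta W_0+\gamma W_1)(\zeta_n)+O(\delta_n^2),\\ \sigma_{n+1}-\sigma_n&=-t_n(\beta\eta_0+\gamma\eta_1)(\zeta_n)+O(\delta_n^2).\end{aligned}$$

By (3.10), $\zeta_{n+1}-\zeta_n\asymp v_n$. By the definition of $Q$, the quantity $\sigma-\Sigma(\zeta)$ changes by $O(\delta_n^2)$ in this iteration. Using (3.10) again, we see that these changes add up to at most

$$C\varepsilon\sum_ne^{(1-2q)\mu\zeta_n}(\zeta_{n+1}-\zeta_n)\le C\varepsilon\int_{-\infty}^1e^{(1-2q)\mu\zeta}\,d\zeta<1.$$

By induction, $|\sigma_{n+1}-\Sigma(\zeta_{n+1})|\le1$ and $\zeta_{n+1}-\zeta_n\asymp v_n$ as long as $\zeta_1,\dots,\zeta_n\le0$.

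*Step 3: the starting point.* Let $A$ be the set of $s\ge0$ for which $\zeta_1,\dots,\zeta_N\le0$. The iterates depend continuously on $s$, and for $s\in A$ they satisfy $\sigma_n\ge-1$. Hence $A$ is closed. Also $0\notin A$.

While $\zeta_n\le0$, one iteration decreases $e^{-\mu\zeta_n}$ by at most $C\varepsilon\le1$. Thus $\mu^{-1}\log N\in A$.

Take $s=\min A$. Then $\zeta_N=0$, since otherwise slightly smaller values of $s$ would belong to $A$. From $s\le\mu^{-1}\log N$ and (3.9) we get $d(x_1,o)=\rho_1\le C\log N$. Moreover, $\sinh\rho_N\ge e^{-1}$, and $\zeta_N-\zeta_{N-1}\asymp\varepsilon$ because $t_{N-1}\ge\frac12$.

Let $K$ be the cone over $(-\infty,\zeta_{N-1}]$. It contains $o,x_1,\dots,x_{N-1}$, and

$$\sinh d(x_N,K)=\sinh\rho_N\,\sin(\zeta_N-\zeta_{N-1})\ge\varepsilon/C.$$

Lemma 2.4 completes the proof. □

*Remark 3.5* When $a<c$, Theorem 3.3 shows that conclusions (2) and (3) of [3, Theorem 3.1] have no rate depending only on $a,c,\lambda$, the initial distance and the dimension. This holds even for nonexpansive mappings and constant $\lambda_n,\alpha_n,\beta_n$. Theorems 3.1 and 3.4 show that dimension one is the only dimension with a polynomial rate for every interval $[a,c]$.

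Two questions remain open in dimension two: whether some uniform rate exists, and whether the condition $c>3a$ is needed. In the cone of Theorem 3.4 we prove only the lower bound.

## 4 Examples

We show that the order in Theorem 3.1 is attained, and that the singular point of the cones is not needed for the lower bounds.

*Example 4.1* Let $X=\mathbb R$, $R=S=T=\mathrm{id}$, $\lambda_n=\lambda$, $f(x)=|x|/(\lambda N)$ and $x_1=1$. Then $x_n=1-(n-1)/N$ for $n\le N$, and $r(x_N)=1/N$.

*Example 4.2* *For each $N\ge2$, Theorems 3.3 (1) and 3.4 remain true, with $\kappa/2$ in place of $\kappa$, on smooth Hadamard manifolds of dimensions three and two, respectively. The metrics depend on $N$.*

Fix one of the two constructions, and let $\chi$ be the cutoff function used above. For small $\tau>0$ put

$$\phi_\tau(\rho)=\phi(\tau)+\int_\tau^\rho\chi(u/\tau)\phi'(u)\,du\qquad(\rho\in\mathbb R).$$

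This function is smooth, nondecreasing and convex. It is a positive constant for $\rho\le0$ and equals $\phi$ for $\rho\ge\tau$. Hence $\mathbb R\times\mathbb R^m$ with the metric $G_\tau=d\rho^2+\phi_\tau^2|d\zeta|^2$ is complete and simply connected. Its sectional curvatures are convex combinations of $-\phi_\tau''/\phi_\tau$ and $-(\phi_\tau'/\phi_\tau)^2$ (see [11]), so it is a Hadamard manifold.

Let $\psi$ be smooth, bounded and nondecreasing, with $\psi=0$ on $(-\infty,0]$ and $\psi(u)=u$ on $[1,2]$. Replace the generator $Z$ of each of the two flows by

$$Z_\tau=\chi(\rho/\tau-1)\,Z-M\tau\psi(\rho/\tau)\,\partial_\rho.$$

Consider the contributions of the two terms to half the Lie derivative of $G_\tau$. The first contribution is nonpositive outside the slab $\tau\le\rho\le2\tau$. Inside the slab it is at most $CG_\tau$, because $|Z|\le C\tau$ there. The second contribution is

$$-M\big(\psi'\,d\rho^2+\tau\psi\,\phi_\tau\phi_\tau'\,|d\zeta|^2\big).$$

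It is nonpositive everywhere, and at most $-MG_\tau$ in the slab because $\rho\phi'\ge\phi$. So for a suitable $M$ independent of $\tau$, both new flows are nonexpansive. They fix $\{\rho\le0\}$ pointwise.

Run (2.6) with the new flows, keeping $x_1$ and all the parameters. As $\tau\to0$, we have $Z_\tau\to Z$ uniformly on compact subsets of $\{\rho>0\}$. The finitely many geodesics and flow lines used by the original orbit lie in such a subset, and near it the two metrics agree for small $\tau$. Local geodesics in a Hadamard manifold are minimizing. Therefore the first $N$ new iterates converge to the old ones.

Let $\zeta^1$ denote the first base coordinate, and define $K_\tau=\{\zeta^1\le\max_{n<N}\zeta^1_n\}$ using the new iterates. This set is convex, since geodesics project to line segments of $\mathbb R^m$. It contains the common fixed point $(0,\zeta_1)$, which is at distance $\rho_1$ from $x_1$.

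The closed ball of radius $3\kappa/4$ about the old point $x_N$ lies in $\{\rho\ge\kappa/4\}$. For small $\tau$ it is the same in both metrics and misses $K_\tau$. Hence the new $x_N$ satisfies $d(x_N,K_\tau)\ge\kappa/2$, and Lemma 2.4 applies.

Taking products with Euclidean spaces extends the three-dimensional example to every dimension $d\ge3$. Thus, when $a<c$, algorithm (1.1) has no rate of asymptotic regularity that is uniform over all admissible data on all $d$-dimensional Hadamard manifolds.

## References

1. Bačák, M.: The proximal point algorithm in metric spaces. Israel J. Math. **194**, 689–701 (2013)
2. Cholamjiak, P., Abdou, A.A., Cho, Y.J.: Proximal point algorithms involving fixed points of nonexpansive mappings in CAT(0) spaces. Fixed Point Theory Appl. **2015**, 227 (2015)
3. Pakkaranang, N., Kumam, P., Cho, Y.J.: Proximal point algorithms for solving convex minimization problem and common fixed points problem of asymptotically quasi-nonexpansive mappings in CAT(0) spaces with convergence analysis. Numer. Algor. **78**, 827–845 (2018)
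4. Phuengrattana, W., Suantai, S.: On the rate of convergence of Mann, Ishikawa, Noor and SP-iterations for continuous functions on an arbitrary interval. J. Comput. Appl. Math. **235**, 3006–3014 (2011)
5. Leuştean, L.: A quadratic rate of asymptotic regularity for CAT(0)-spaces. J. Math. Anal. Appl. **325**, 386–399 (2007)
6. Nicolae, A.: Asymptotic behavior of averaged and firmly nonexpansive mappings in geodesic spaces. arXiv:1210.2105
7. Ariza-Ruiz, D., López-Acedo, G., Nicolae, A.: The asymptotic behavior of the composition of firmly nonexpansive mappings. arXiv:1411.6779
8. Lytchak, A., Petrunin, A.: Cyclic projections in Hadamard spaces. J. Optim. Theory Appl. **194**, 636–642 (2022)
9. Criscitiello, C., Boumal, N.: Curvature and complexity: better lower bounds for geodesically convex optimization. In: Proceedings of the 36th Conference on Learning Theory (2023)
10. Bridson, M.R., Haefliger, A.: Metric Spaces of Non-Positive Curvature. Springer, Berlin (1999)
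11. Bishop, R.L., O'Neill, B.: Manifolds of negative curvature. Trans. Amer. Math. Soc. **145**, 1–49 (1969)
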